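# A Short Convergence Proof for Approximate Methods of Multipliers Based on Bregman Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein showed that the subproblems of a Bregman method of multipliers for convex programming may be stopped by a test involving only the norms of the primal iterate and of a subgradient of the augmented Lagrangian. If a KKT pair exists, the stepsizes are bounded away from zero, and the stepsize-weighted tolerances are summable, then the multipliers converge to a dual solution. We prove this theorem in its full generality from two elementary inequalities for the ordinary Lagrangian, without monotone operators or a parametric duality framework. The same inequalities recover his results on the primal iterates, under his additional hypotheses. They also give an ergodic convergence rate that does not require a separable kernel. A short proof that the iterates exist when the tolerances are positive completes the analysis.

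## 1 Introduction

Let $f,g_1,\dots,g_m:\mathbb R^n\to(-\infty,+\infty]$ be closed proper convex functions, write $g=(g_1,\dots,g_m)$, and consider the program

$$\min f(x)\quad\text{subject to}\quad g(x)\le0.\tag{1}$$

At iteration $k$, a Bregman method of multipliers [3, 16] minimizes the augmented Lagrangian

$$\phi_k(x)=f(x)+\frac1{c_k}h^\oplus\big(\nabla h(p^{k-1})+c_kg(x)\big)\tag{2}$$

and then revises the multiplier estimate $p^{k-1}$. Here $c_k>0$ is a stepsize, $h$ is a strictly convex kernel, and $h^\oplus$ is its monotone conjugate (see Section 2.2). A quadratic kernel gives the classical method of multipliers, and an entropy kernel gives the exponential method [17].

Eckstein [4] proposed accepting any $x^k$ at which $\phi_k$ has a subgradient of norm at most $\epsilon_k/\max\{\beta,\|x^k\|\}$, for a fixed $\beta>0$. His main theorem [4, Proposition 3.8] says that $\{p^k\}$ then converges to a dual solution, provided that (1) has a Karush-Kuhn-Tucker (KKT) pair, $\inf_kc_k>0$, and $\sum_kc_k\epsilon_k<\infty$.

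The original proof, which is the only one we know of, works with subgradient maps. A nonsmooth chain rule places the iterates in the graph of the Lagrangian's subdifferential. Monotonicity of that map and several summability arguments then control the multipliers. To identify their limit points, the inclusion is transferred by conjugacy to a perturbed dual function, whose joint upper semicontinuity permits passage to the limit. Later work on relative error criteria for the quadratic kernel [5, 6] retains this parametric duality framework; see also [1].

Our proof follows a single number, the value $\ell_k=L(x^k,p^k)$ of the ordinary Lagrangian. The stopping test bounds $\ell_k$ from above by $L(x,p^k)+(1+\|x\|/\beta)\epsilon_k$ for every $x\in\operatorname{dom}f$, and the multiplier update bounds it from below. The error in the upper bound is not uniform in $x$, so it gives no direct estimate of the dual function at $p^k$. However, *one can fix $x$, let $k\to\infty$, and only then take the infimum over $x$.* With the operations in this order, there is no need to perturb the dual problem.

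The closest antecedent of this approach is due to Yan and He [19]. For the exact method with linear constraints, their Lemma 3.1 contains the sum of our two inequalities, and they use it to derive ergodic rates. Xu [18] gives a related estimate for the quadratic kernel, with subproblems solved to a prescribed accuracy in objective value. Neither result covers Eckstein's test. We also use the three-point identity of Chen and Teboulle [2] and the standard quasi-Fejér pattern of argument, both of which appear in [4]. Our contribution is to show that these elementary tools suffice for the whole theorem.

Section 2 collects the background, and Section 3 proves the theorem. Sections 4, 5 and 6 treat the primal iterates, equality constraints and existence of the iterates. The only results used without proof are textbook facts of convex analysis [12].

## 2 Theoretical Background

We write $\mathbb R^m_+$ and $\mathbb R^m_{++}$ for the nonnegative and positive orthants, and $e_i$ for the $i$th unit vector.

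### 2.1 The Lagrangian and KKT Pairs

**Assumption 2.1** *Each $g_i$ is finite on $X=\operatorname{dom}f$.*

For $x\in X$, $p\ge0$ and $y\in\mathbb R^n$, define

$$L(x,p)=f(x)+\langle p,g(x)\rangle,\qquad Q(y,p)=\inf_{x\in X}\{L(x,p)-\langle x,y\rangle\}.$$

A *dual solution* is a maximizer of $Q(0,\cdot)$ over $\mathbb R^m_+$. We include the argument $y$ only because it occurs in one conclusion of Eckstein's theorem.

**Assumption 2.2** *There is a KKT pair, that is, a point $(x^*,p^*)\in X\times\mathbb R^m_+$ with*

$$L(x^*,p)\le L(x^*,p^*)\le L(x,p^*)\qquad\forall\,x\in X,\ p\ge0.\tag{3}$$

The left inequality forces $g(x^*)\le0$ and $\langle p^*,g(x^*)\rangle=0$. The right one then shows that $f^*=L(x^*,p^*)=f(x^*)$ is the optimal value of (1). Thus

$$Q(0,p)\le L(x^*,p)\le f^*=Q(0,p^*)\qquad\forall\,p\ge0,\tag{4}$$

and consequently

$$p\ge0\text{ is a dual solution}\iff L(x,p)\ge f^*\quad\forall\,x\in X.\tag{5}$$

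### 2.2 Bregman Kernels and Distances

**Assumption 2.3** *The set $S\subseteq\mathbb R^m$ and the kernel $h:\mathbb R^m\to(-\infty,+\infty]$ satisfy the following.*

*(i) $S$ is an open convex set containing $\mathbb R^m_{++}$.*

*(ii) $\operatorname{dom}h=\operatorname{cl}S$, and on this set $h$ is continuous and strictly convex.*

*(iii) $h$ is essentially smooth: it is differentiable on $S$, and $\|\nabla h(q)\|\to\infty$ as $q\in S$ tends to a boundary point of $S$.*

*(iv) For each $p\in\operatorname{cl}S$, the Bregman distance*

$$D_h(p,q)=h(p)-h(q)-\langle\nabla h(q),p-q\rangle\ge0\tag{6}$$

*has bounded sublevel sets as a function of $q\in S$.*

These three assumptions are those of [4], except that we omit the relative interior condition in its Assumption 2.1 and part (v) of its Assumption 2.7.

The next lemma is known. For the "if" part, see [7, Lemma 2.16] and [15, Theorem 2.4]. For the "only if" part, including the use of the reflected point $2q-p$, see [9, Proposition 2].

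**Lemma 2.4** *Under Assumption 2.3, let $p\ge0$ and let $\{q^k\}\subset S\cap\mathbb R^m_+$ be bounded. Then $q^k\to p$ if and only if $D_h(p,q^k)\to0$.*

**Proof.** The gradient inequality for $h$ at $q\in S$, applied to the points $(p+q)/2$ and $2q-p$, gives

$$h(p)+h(q)-2h\big(\tfrac{p+q}2\big)\ \le\ D_h(p,q)\ \le\ h(p)+h(2q-p)-2h(q).$$

If $q^k\to p$, then $2q^k-p\ge0$ for large $k$, and the upper bound tends to zero by continuity. If $D_h(p,q^k)\to0$, the lower bound is nonpositive at every limit point $q$ of $\{q^k\}$, so $q=p$ by strict convexity. □

The *monotone conjugate* of $h$ is the convex function

$$h^\oplus(v)=\sup_{p\ge0}\{\langle v,p\rangle-h(p)\},$$

which is nondecreasing in each coordinate. Its subgradients at $v$ are exactly the points attaining the supremum [12, Theorem 23.5]. It is differentiable at $v$ if and only if there is exactly one such point, which is then $\nabla h^\oplus(v)$ [12, Theorem 25.1].

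## 3 The Algorithm and Convergence of the Dual Iterates

Define $\phi_k$ by (2) on $X$, and set $\phi_k=+\infty$ elsewhere. The method of [4] is as follows.

**Algorithm 3.1** *Take $p^0\in S$, $\beta>0$, stepsizes $c_k$ with $\inf_kc_k>0$, and tolerances $\epsilon_k\ge0$ with $\sum_kc_k\epsilon_k<\infty$. For $k=1,2,\dots$, find $x^k,y^k,p^k$ such that*

$$y^k\in\partial\phi_k(x^k),\tag{7}$$

$$\|y^k\|\le\epsilon_k/\max\{\beta,\|x^k\|\},\tag{8}$$

$$p^k=\nabla h^\oplus(v^k),\qquad\text{where } v^k=\nabla h(p^{k-1})+c_kg(x^k).\tag{9}$$

As in [4], we analyze an arbitrary infinite sequence obeying these recursions and postpone the question of existence to Section 6. For any such sequence, $x^k\in X$ by (7), $p^k\ge0$ by (9), and $p^k\in S$ because the next iteration evaluates $\nabla h(p^k)$. Put $\ell_k=L(x^k,p^k)$.

**Lemma 3.2** *Under Assumptions 2.1 and 2.3, for all $k\ge1$, $x\in X$ and $p\ge0$,*

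$$\ell_k-L(x,p^k)\ \le\ \langle y^k,x^k-x\rangle\ \le\ (1+\|x\|/\beta)\,\epsilon_k,\tag{10}$$

$$c_k\big(L(x^k,p)-\ell_k\big)\ \le\ D_h(p,p^{k-1})-D_h(p,p^k).\tag{11}$$

**Proof.** Let $d=g(x)-g(x^k)$ and $z=x^k+t(x-x^k)$, where $0<t\le1$. Convexity gives $g(z)\le g(x^k)+td$. Since $f$ is convex and $h^\oplus$ is nondecreasing, (7) yields

$$t\langle y^k,x-x^k\rangle\le\phi_k(z)-\phi_k(x^k)\le t\big(f(x)-f(x^k)\big)+\frac{h^\oplus(v^k+tc_kd)-h^\oplus(v^k)}{c_k}.$$

Divide by $t$ and let $t\downarrow0$. By (9), the right side becomes $f(x)-f(x^k)+\langle p^k,d\rangle=L(x,p^k)-\ell_k$. This proves the first inequality in (10). The second follows from (8) and the Cauchy-Schwarz inequality.

Next, $p^k$ maximizes $\langle v^k,\cdot\rangle-h$ over $\mathbb R^m_+$, so $\langle v^k-\nabla h(p^k),p-p^k\rangle\le0$. That is,

$$c_k\langle g(x^k),p-p^k\rangle\le\langle\nabla h(p^k)-\nabla h(p^{k-1}),p-p^k\rangle.\tag{12}$$

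The left side is that of (11). Expanding (6) shows that the right side equals $D_h(p,p^{k-1})-D_h(p,p^k)-D_h(p^k,p^{k-1})$, and we discard the last term. □

We can now prove the main theorem.

**Proposition 3.3** (Eckstein [4, Proposition 3.8]) *Under Assumptions 2.1–2.3, the multipliers $p^k$ of Algorithm 3.1 converge to a dual solution $p^\infty$. Moreover, $\ell_k\to f^*$ and $Q(y^k,p^k)\to f^*$.*

**Proof.** Note that $\epsilon_k\to0$. Let $\theta=1+\|x^*\|/\beta$, and for $p\ge0$ set

$$E_k(p)=D_h(p,p^k)+\theta\sum_{j>k}c_j\epsilon_j\ \ge0.$$

For every dual solution $p$,

$$0\ \le\ c_k\big(f^*+\theta\epsilon_k-\ell_k\big)\ \le\ E_{k-1}(p)-E_k(p).\tag{13}$$

The left inequality is (10) at $x=x^*$ combined with (4), and the right one is (11) combined with (5). Hence $\{E_k(p)\}$ is nonincreasing and convergent. Taking $p=p^*$, we find that $\{p^k\}$ is bounded, by Assumption 2.3(iv), and that the middle term of (13) tends to zero. Since $\inf_kc_k>0$, it follows that $\ell_k\to f^*$.

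Let $p^\infty$ be the limit of a subsequence of $\{p^k\}$. For each fixed $x\in X$, passing to the limit in (10) along this subsequence gives $f^*\le L(x,p^\infty)$. By (5), $p^\infty$ is a dual solution.

Therefore $\{E_k(p^\infty)\}$ is nonincreasing. By Lemma 2.4 it tends to zero along the subsequence, hence along the whole sequence. The same lemma now gives $p^k\to p^\infty$.

Finally, the first inequality in (10) says that $x^k$ attains the infimum defining $Q(y^k,p^k)$. Thus $|Q(y^k,p^k)-\ell_k|=|\langle x^k,y^k\rangle|\le\epsilon_k\to0$. □

## 4 Consequences for the Primal Iterates

A sequence $\{z^k\}$ is *asymptotically optimal* if $\limsup_kf(z^k)\le f^*$ and $\limsup_kg_i(z^k)\le0$ for each $i$. By lower semicontinuity, every limit point of such a sequence solves (1).

Call $h$ *separable* if $h(p)=\sum_ih_i(p_i)$, where each $h_i$ satisfies Assumption 2.3 in one dimension with an interval $S_i\supseteq(0,\infty)$. The following result comprises Propositions 4.3, 4.4 and 4.7 of [4], and its coordinatewise arguments follow that paper. The stepsize condition in part (iii) originates in [14].

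**Proposition 4.1** *Under Assumptions 2.1–2.3, the following hold for Algorithm 3.1.*

*(i) If $S\supset\mathbb R^m_+$ or $h$ is separable, then $f(x^k)\to f^*$.*

*(ii) If $S\supset\mathbb R^m_+$, then $\{x^k\}$ is asymptotically optimal.*

*(iii) Let $h$ be separable. Suppose there are $\alpha,\eta>0$ such that, whenever $0\notin S_i$, the function $h_i$ is twice continuously differentiable on $(0,\infty)$, $h_i''$ is nonincreasing on $(0,\eta)$, and $c_k\ge\alpha h_i''(p_i^{k-1})$ for all $k$. Then $\{x^k\}$ is asymptotically optimal.*

**Proof.** Taking $p=p^k+e_i$ and $p=p^k-p^k_ie_i$ in (12) gives

$$g_i(x^k)\le\frac{[\nabla h(p^k)-\nabla h(p^{k-1})]_i}{c_k},\qquad\text{with equality if }p_i^k>0.\tag{14}$$

A differentiable convex function on an open convex set has a continuous gradient. The right side of (14) therefore tends to zero if $S\supset\mathbb R^m_+$, or if $h$ is separable and $p_i^\infty\in S_i$.

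Under either hypothesis of (i), it follows that $g_i(x^k)\to0$ whenever $p_i^\infty>0$, so $\langle p^\infty,g(x^k)\rangle\to0$. By (5) and (11),

$$f^*\le f(x^k)+\langle p^\infty,g(x^k)\rangle\le\ell_k+D_h(p^\infty,p^{k-1})/c_k\to f^*.$$

This proves (i), and (ii) follows from (14).

For (iii), it remains to consider indices with $p_i^\infty=0\notin S_i$. For large $k$, both $p_i^{k-1}$ and $p_i^k$ lie in $(0,\eta)$, where $h_i'$ is concave. Then (14) gives

$$g_i(x^k)\le\frac{h_i''(p_i^{k-1})}{c_k}\,(p_i^k-p_i^{k-1})\le\frac{|p_i^k-p_i^{k-1}|}{\alpha}\to0.\qquad\square$$

Now consider the ergodic sequence studied in [8, 17]:

$$s_N=\sum_{k=1}^Nc_k,\qquad\breve x^N=\frac1{s_N}\sum_{k=1}^Nc_kx^k.$$

Its asymptotic optimality is proved in [4, Proposition 4.5] for separable $h$. Applying the averaging argument of [18, 19] to Lemma 3.2 removes that restriction and supplies a rate.

**Proposition 4.2** *Under Assumptions 2.1–2.3, with $E_0$ as in the proof of Proposition 3.3,*

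$$-\frac{E_0(2p^*)}{s_N}\le f(\breve x^N)-f^*\le\frac{E_0(0)}{s_N},\qquad g_i(\breve x^N)\le\frac{E_0(p^*+e_i)}{s_N}\quad(i=1,\dots,m).$$

*In particular, $\{\breve x^N\}$ is asymptotically optimal. If $\{x^k\}$ converges, its limit solves (1).*

**Proof.** From (11) and $\ell_k\le f^*+\theta\epsilon_k$, we have $c_k(L(x^k,p)-f^*)\le E_{k-1}(p)-E_k(p)$ for all $p\ge0$. Summation and convexity of $L(\cdot,p)$ give

$$L(\breve x^N,p)\le f^*+E_0(p)/s_N\qquad\forall\,p\ge0.$$

Also $L(\breve x^N,p^*)\ge f^*$ by (3). The three bounds now follow, in order, from the identities

$$f=2L(\cdot,p^*)-L(\cdot,2p^*),\qquad f=L(\cdot,0),\qquad g_i=L(\cdot,p^*+e_i)-L(\cdot,p^*)$$

on $X$. Since $s_N\to\infty$, the averages are asymptotically optimal, and they share the limit of $\{x^k\}$ when it exists. □

## 5 Adding Affine Equality Constraints

Suppose (1) also has constraints $Ax=b$, with $b\in\mathbb R^{\bar m}$. Let $\bar h$ satisfy Assumption 2.3 with $\mathbb R^{\bar m}$ in place of $S$. The extended method stated in [4, Section 5] is Algorithm 3.1 with these replacements:

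- the multiplier cone $\mathbb R^m_+$ becomes $P=\mathbb R^m_+\times\mathbb R^{\bar m}$;
- $g(x)$ becomes $(g(x),Ax-b)$;
- the kernel becomes $h(p)+\bar h(\bar p)$, and the supremum defining its conjugate is taken over $P$.

Assume that the enlarged Lagrangian has a saddle point on $X\times P$. Lemma 2.4 still holds, since the new coordinates of $2q^k-p$ need satisfy no sign condition. In the proof of Lemma 3.2, the new components of $g(z)\le g(x^k)+td$ are equalities, so the conjugate need be nondecreasing only in its first $m$ arguments. The proof of Proposition 3.3 then applies unchanged, and $(p^k,\bar p^k)$ converges to a dual solution.

The new multipliers may be varied in both directions in (12), so

$$Ax^k-b=\big(\nabla\bar h(\bar p^k)-\nabla\bar h(\bar p^{k-1})\big)/c_k\to0.$$

Hence $A\breve x^N\to b$ as well. The proofs in Section 4 then carry over, with the additional hypotheses of Proposition 4.1 imposed on $h$ alone.

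## 6 Existence of the Iterates

When $\epsilon_k=0$, the subproblem is that of the exact method and may have no solution; see [4, Section 6]. We treat positive tolerances.

The following lemma is equivalent to [4, Proposition 6.3]. Its conclusion is the gradient condition for what critical point theory calls a Cerami sequence [13]. For convex functions it follows from ordinary quadratic regularization (see, for example, [10, 11] for this classical device).

**Lemma 6.1** *If a closed proper convex function $\psi$ on a Euclidean space is bounded below, there are points $z^j$ and subgradients $w^j\in\partial\psi(z^j)$ with $\|w^j\|\to0$ and $\|w^j\|\,\|z^j\|\to0$.*

**Proof.** Let $z^j$ minimize the closed coercive function $\psi+\|\cdot\|^2/(2j)$. Then $w^j=-z^j/j\in\partial\psi(z^j)$, and for every $z\in\operatorname{dom}\psi$,

$$\frac{\|z^j\|^2}{2j}\le\psi(z)-\inf\psi+\frac{\|z\|^2}{2j}.$$

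Let $j\to\infty$ and then take the infimum over $z$. This gives $\|w^j\|\,\|z^j\|=\|z^j\|^2/j\to0$, and so $\|w^j\|^2=\|z^j\|^2/j^2\to0$. □

The same lemma shows that the update (9) is defined whenever (7) holds.

**Lemma 6.2** *Under Assumption 2.3, if $h^\oplus(v)<\infty$, then $\nabla h^\oplus(v)$ exists and lies in $S\cap\mathbb R^m_+$.*

**Proof.** Let $\psi=h-\langle v,\cdot\rangle$ on $\mathbb R^m_+$ and $\psi=+\infty$ elsewhere, so that $\inf\psi=-h^\oplus(v)$ is finite. Subdifferentials of proper convex functions add when the relative interiors of their domains meet [12, Theorem 23.8]. Also, essential smoothness implies that $h$ has no subgradients outside $S$ [12, Theorem 26.1].

Thus $w\in\partial\psi(q)$ implies $q\in S\cap\mathbb R^m_+$ and $w=\nabla h(q)-v+\nu$, where $\nu$ is normal to $\mathbb R^m_+$ at $q$. Since $\langle\nu,q\rangle=0$,

$$D_h(0,q)=h(0)-\psi(q)+\langle w,q\rangle\le h(0)+h^\oplus(v)+\|w\|\,\|q\|.$$

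By Assumption 2.3(iv), the points $z^j$ supplied by Lemma 6.1 are bounded. Let $z$ be a limit point. We have $\psi(z^j)\le\psi(q)+\langle w^j,z^j-q\rangle$ for every $q$, so lower semicontinuity shows that $z$ minimizes $\psi$. Then $0\in\partial\psi(z)$, whence $z\in S\cap\mathbb R^m_+$. The minimizer is unique by strict convexity, so $z=\nabla h^\oplus(v)$. □

**Proposition 6.3** (cf. [4, Proposition 6.4 and Corollary 6.5]) *Let Assumptions 2.1 and 2.3 hold. Suppose there are $\hat x\in X$ with $g(\hat x)\le0$ and $\hat p\ge0$ with $Q(0,\hat p)>-\infty$, as is the case under Assumption 2.2. If $p^{k-1}\in S$ and $\epsilon_k>0$, then (7)–(9) have a solution with $p^k\in S$. Consequently, if every $\epsilon_k$ is positive, Algorithm 3.1 admits an infinite sequence of iterates.*

**Proof.** For every $x\in\mathbb R^n$,

$$\phi_k(x)=\sup_{p\ge0}\Big\{f(x)+\sum_{i:\,p_i>0}p_ig_i(x)+\frac{\langle\nabla h(p^{k-1}),p\rangle-h(p)}{c_k}\Big\}.$$

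As a supremum of closed convex functions, $\phi_k$ is closed and convex. Choosing $p=\hat p$ shows that it is bounded below. It is finite at $\hat x$, because there the sum is nonpositive and the fraction is at most its value at $p=p^{k-1}$.

Lemma 6.1 with $\psi=\phi_k$ therefore gives $x^k$ and $y^k$ satisfying (7) and (8). Since $\phi_k(x^k)$ is finite, so is $h^\oplus(v^k)$, and Lemma 6.2 gives $p^k\in S$ satisfying (9). The last assertion follows by induction. □
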